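# Polylogarithmic Sample Complexity of Chance-Constrained Control under Bounded-Depth Logical Constraints and Unknown Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many recorded disturbance trajectories are needed to control a linear stochastic agent among uncontrollable agents, under a chance constraint on a signal temporal logic (STL) specification. The formula has bounded nesting depth, and each predicate is a Lipschitz function of boundedly many linear outputs. The disturbance trajectory is Gaussian, with unknown mean and arbitrary unknown correlations. We give a data-driven program that, with high confidence, is sound and is optimal up to a robustness margin. For any margin that is a fixed multiple of the output noise level, the number of trajectories is polylogarithmic in the horizon, the formula size and the inverse risk. It does not depend on the input set or on the uncertainty tubes. For a margin that is a small fixed fraction of the union-bound tightening, logarithmically many trajectories are necessary, and they suffice for all risk levels up to one half at once. The proof rests on a comparison theorem for the quantiles of min–max trees, which also covers bounded independent disturbances of unknown law when each has small influence. We further show that polynomially many trajectories can be required if only concentration of measure is assumed, or if the quantifier over the other agents is moved inside the probability.

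## I. Introduction

Consider a drone that must reach a landing site through an airspace shared with other vehicles. It knows only tubes containing the motions of those vehicles, and it is pushed by wind that is correlated over the whole flight. The statistics of the wind have to be inferred from a few recorded flights. The plan may have thousands of decision variables, and the tolerated failure probability may be so small that no record contains a failure.

Such tasks are conveniently written in signal temporal logic (STL) [2], whose robustness function [3] measures how well a trajectory meets a specification. Requiring sufficient robustness with high probability, for every behavior of the other agents, gives a nonconvex chance-constrained program (CCP). Kordabad et al. [1] proposed data-driven inner approximations of this program. They named scalability and scenario methods for the nonconvex robustness function as directions for further work. This paper addresses the statistical question behind both: how much data is needed to solve the CCP nearly optimally?

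**Related works.** In [1], the chance constraint is turned into an expectation constraint by concentration of measure (CoM) [4] or by conditional value at risk (CVaR). The expectation is then bounded over a Wasserstein ball [5], [6]. With $M$ trajectories of total dimension $d>2$, the radius decays like $M^{-1/d}$, and the CoM tightening remains even as $M\to\infty$. Smaller radii are available in terms of the complexity of the loss class [7].

Scenario and sample approximation methods [8], [9] need few distributional assumptions, and scenario methods have been applied to STL [10]. The classical sample bounds grow at least linearly in the inverse risk and in the number of decision variables or constraints. Conformal prediction and learned uncertainty sets [11], [12] certify feasibility with less data, but do not in general certify near-optimality for the CCP. Tube-based tightening and rare-event sampling for STL are studied in [13], [14] under a given noise model.

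Our proofs build on high-dimensional probability. Combining log-sum-exp smoothing with Gaussian interpolation goes back to Chatterjee [15]. Chernozhukov, Chetverikov and Kato [16] showed that the Gaussian multiplier bootstrap approximates a maximum from polylogarithmically many samples; our surrogate distribution is theirs. Comparison bounds for a minimum of maxima appear in [17], and tail refinements for maxima in [18]. We use a randomized replacement argument in the spirit of [19]. Reducing the dimension of Gaussian noise and then discretizing it was used for functions of halfspaces in [20], and log-sum-exp robustness is familiar in STL control [21].

The step added here is to compare *quantiles* of arbitrary min–max trees. Such trees need not satisfy the anti-concentration bounds used for maxima. We replace those bounds by a differential inequality and Gaussian isoperimetry.

**Contributions.** Suppose that the dynamics are linear, the nesting depth is bounded, and each predicate is a Lipschitz function of boundedly many linear outputs. Let $\sigma$ bound the noise level of these outputs. Write $N$ for the horizon, $|\varphi|$ for the formula size, $\varepsilon\le1/2$ for the risk and $1-\beta$ for the confidence.

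(a) For Gaussian disturbances with unknown mean and covariance, and a margin $\delta\le\sigma$,
$$
M=O\!\left(\frac{\sigma^4}{\delta^4}\,\log^2\frac{|\varphi|N\sigma}{\varepsilon\delta}\,\log\frac{2|\varphi|N}{\beta}\right)
$$
trajectories give a feasible input that costs no more than the optimum of the CCP tightened by $2\delta$ (Theorem 2). The same holds for sums of bounded independent disturbances of sufficiently small influence.

(b) For Gaussian disturbances and a margin that is a fixed fraction of $\sigma\sqrt{\log(|\varphi|N/\varepsilon)}$, the count becomes $O(\log(2|\varphi|N/\beta))$ for all $\varepsilon$ simultaneously (Corollary 1). Polynomially many weighted scenarios then represent the constraint (Proposition 2). Under a bound on the disturbance gain, the guarantee extends to affine feedback, and for stationary noise the count does not depend on $N$ (Proposition 1).

(c) The logarithm in (b) is necessary in general. Polynomially many trajectories can be necessary under CoM alone. They can also be necessary for Gaussian noise under the alternative quantifier order discussed in [1] (Theorem 3).

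Our noise assumption is incomparable with that of [1]: it restricts the type of distribution, but allows dependence across time. The results concern data requirements, and the optimization problem remains nonconvex.

**Outline.** Section II introduces the model. Section III states the CCP and proves the comparison theorem. Section IV derives the data-driven program, and Section V its finite scenario form. Section VI contains analytical case studies, including the lower bounds. Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Phi$ for the standard normal distribution function. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

### A. Dynamics

As in [1], the state $z_k$ stacks the state $x_k\in\mathbb R^{n_x}$ of the controlled agent and the states $y_k^1,\dots,y_k^n$ of $n$ uncontrollable agents. It evolves as
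$$
z_{k+1}=\bar Az_k+\bar Cu_k+(w_k,\theta_k^1,\dots,\theta_k^n),\qquad 0\le k<N, \tag{1}
$$
where $\bar A$, $\bar C$ and $z_0$ are known. The input sequence $\mathbf u$ and the uncertainty sequence $\boldsymbol\theta$ range over known sets $\mathbb U$ and $\mathbb T$.

The disturbance trajectory $\mathbf w\in\mathbb R^d$, with $d=Nn_x$, has an unknown law $P$ with mean $\mu$ and covariance $\Sigma$. The data are $M$ independent copies $\mathbf w^1,\dots,\mathbf w^M$ of $\mathbf w$.

### B. STL specifications

Formulas are built from predicates $\{\alpha(z)\ge0\}$ by negation, conjunction, disjunction, and the bounded operators until, eventually ($\Diamond$) and always ($\Box$). Conjunctions and disjunctions may have any number of arguments.

**Assumption 1** (Predicates). *Each predicate function has the form $\alpha(z)=\tilde\alpha(C_\alpha z)$, where $C_\alpha$ has $p$ rows and $\tilde\alpha:\mathbb R^p\to\mathbb R$ is $1$-Lipschitz.*

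Every Lipschitz predicate has this form with $p$ equal to the state dimension. Affine predicates have $p=1$, and distances between planar agents have $p=2$. Convexity is not required.

**STL robustness.** The robustness of a predicate at time $k$ is $\alpha(z_k)$, and negation changes its sign. Conjunction and always take minima, while disjunction and eventually take maxima. For until,
$$
\rho^{\varphi_1U_{[a,b]}\varphi_2}(k)=\max_{a\le k'\le b}\min\Big\{\rho^{\varphi_2}(k+k'),\ \min_{0\le k''\le k'}\rho^{\varphi_1}(k+k'')\Big\}.
$$
We denote the robustness of $\varphi$ at time zero by $\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)$.

Moving negations to the predicates and unrolling the recursion writes $\varrho$ as a tree of minima and maxima. Let $D\ge1$ bound its depth, and let $S$ be its number of leaves. If $\varphi$ has $|\varphi|$ predicate occurrences and nesting depth $D_0\ge1$, we may take
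$$
D\le 2D_0,\qquad S\le|\varphi|(N+1)^{2D_0}.
$$

Number the distinct predicate–time pairs at the leaves by $j=1,\dots,m$. Then $m\le\min\{S,|\varphi|(N+1)\}$. By (1), the output read by pair $j$ is $H_j\mathbf w+c_j(\mathbf u,\boldsymbol\theta)$ for a known matrix $H_j\in\mathbb R^{p\times d}$.

Let $\mathcal F$ be the class of all min–max trees of depth at most $D$ with at most $S$ leaves, in which each leaf $\lambda$ has the form
$$
\alpha_\lambda(H_\lambda\mathbf w),\qquad \alpha_\lambda\ \text{$1$-Lipschitz},\qquad H_\lambda\in\{H_1,\dots,H_m\}.
$$
The offsets $c_j$ can be absorbed into $\alpha_\lambda$. Hence $\varrho(\mathbf u,\cdot,\boldsymbol\theta)\in\mathcal F$ for every $\mathbf u$ and $\boldsymbol\theta$.

For a vector $v$ and a symmetric matrix $E$, define
$$
\|v\|_H=\max_j|H_jv|,\qquad \|E\|_H=\max_{i,j}\|H_iEH_j^\top\|.
$$
Every $f\in\mathcal F$ is $1$-Lipschitz with respect to $\|\cdot\|_H$.

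## III. Chance-constrained program

For a cost $J$, a level $r_0$ and a risk $\varepsilon\in(0,1/2]$, the CCP of [1] is
$$
\min_{\mathbf u\in\mathbb U}J(\mathbf u)\quad\text{s.t.}\quad P\{\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)\ge r_0\}\ge1-\varepsilon\quad\forall\boldsymbol\theta\in\mathbb T. \tag{2}
$$
Let $\mathbb U(r_0)$ denote its feasible set. For a real random variable $X$, put
$$
q(X)=\max\{r:\Pr(X<r)\le\varepsilon\},
$$
and write $q(f;P)$ when $X=f(\mathbf w)$ with $\mathbf w\sim P$. The constraint in (2) says that $q(\varrho(\mathbf u,\cdot,\boldsymbol\theta);P)\ge r_0$ for every $\boldsymbol\theta$.

**Remark 1.** A more conservative constraint, also discussed in [1], is
$$
P\{\forall\boldsymbol\theta\in\mathbb T:\ \varrho(\mathbf u,\mathbf w,\boldsymbol\theta)\ge r_0\}\ge1-\varepsilon. \tag{3}
$$
Section VI shows that it can require exponentially more data than (2).

**Assumption 2** (Disturbance). *We have $\mathbf w=\mathbf g+\sum_{l=1}^K\xi_l$ with independent summands, where $\mathbf g$ is Gaussian and each $\xi_l$ is bounded and centered. There are known constants $\sigma>0$ and $b\ge0$, and numbers $b_{jl}$, such that for all $j$ and $l$,*
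$$
|H_j\xi_l|\le b_{jl}\le b,\qquad \|H_j\operatorname{Cov}(\mathbf g)H_j^\top\|+\sum_lb_{jl}^2\le\sigma^2 .
$$

Every Gaussian trajectory satisfies this with $b=0$, and $\sigma$ is then a bound on the output standard deviations. For a non-Gaussian example, take the output $x_k$ of $x_{k+1}=(1-\tau)x_k+u_k+w_k$, where $0<\tau\le1$. If the $w_k$ are independent with arbitrary laws and $|w_k-\mathbb Ew_k|\le b$, one can take $\sigma=b/\sqrt\tau$. Thus $b/\sigma$ is small for slow or finely sampled dynamics.

### A. Smoothing the robustness function

**Lemma 1.** *For every $f\in\mathcal F$ and $\kappa>0$ there are a smooth function $F$ and positive weights $\pi_\lambda(\mathbf w)$ on the leaves, summing to one, with the following properties. Write $\langle v\rangle_i=\sum_\lambda\pi_\lambda|H_\lambda v|^i$. Then:*

1. $|F-f|\le(p+D\log S)/\kappa$.
2. $|\partial_vF|\le\langle v\rangle_1$, $\ |\partial_v^2F|\le2\kappa\langle v\rangle_2$, *and* $|\partial_v^3F|\le21\kappa^2\langle v\rangle_3$.
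3. $|\nabla F^\top E\nabla F|\le\|E\|_H$ *and* $|\operatorname{tr}(E\nabla^2F)|\le3\kappa\|E\|_H$ *for symmetric $E$.*
4. $\pi_\lambda(\mathbf w+v)\le e^{2\kappa\|v\|_H}\pi_\lambda(\mathbf w)$.

*Proof.* Put $\gamma=\kappa/D$ and $\tau=\sqrt p/\kappa$. Replace each leaf function by $\alpha^\tau(y)=\mathbb E\alpha(y+\tau Z)$, where $Z\sim\mathcal N(0,I_p)$. At a node with smoothed children $F_i$, use
$$
\pm\gamma^{-1}\log\sum_ie^{\pm\gamma F_i},
$$
with the upper sign for a maximum. Give child $i$ the probability proportional to $e^{\pm\gamma F_i}$. Let $\pi_\lambda$ be the product of these probabilities along the path to $\lambda$.

*Property 1.* The error at a leaf is at most $\tau\sqrt p=p/\kappa$. We claim that the error at a node with $S'$ leaves is at most $p/\kappa+\gamma^{-1}\log S'$. At a maximum node with exact children $f_i$, induction gives
$$
\sum_ie^{\gamma F_i}\le e^{\gamma(\max_if_i+p/\kappa)}\sum_iS_i,
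$$
where $S_i$ counts the leaves of child $i$. This is the upper bound. The lower bound holds because the smoothed node is at least $\max_iF_i$. Minimum nodes are symmetric.

*Property 2.* Gaussian integration by parts, with $\mathbb E|Z_1|\le1$ and $\mathbb E|Z_1^2-1|\le1$, gives
$$
|\partial_y^i\alpha^\tau|\le\tau^{1-i}|y|^i\le\kappa^{i-1}|y|^i,\qquad i=1,2,3.
$$
At a node $F$, let primes denote $\partial_v$, and let $\mathsf E$ denote the average over children. Then
$$
\begin{aligned}
F'&=\mathsf EF_i',\qquad F''=\mathsf EF_i''\pm\gamma\operatorname{Var}(F_i'),\\
F'''&=\mathsf EF_i'''\pm3\gamma\operatorname{Cov}(F_i',F_i'')+\gamma^2\,\mathsf E(F_i'-F')^3 .
\end{aligned}
$$
We use induction, with the leaf weights of each subtree. The first bound is immediate. By Jensen's inequality, each level adds at most $\gamma$ to the coefficient in the second bound, giving $\kappa+D\gamma=2\kappa$.

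By Hölder's inequality, the covariance is at most $4\kappa\langle v\rangle_3$ in absolute value, and the third central moment is at most $8\langle v\rangle_3$. Each level therefore adds at most $12\gamma\kappa+8\gamma^2\le20\kappa^2/D$ to the third coefficient.

*Property 3.* The gradient of every node is a convex combination of vectors $H_\lambda^\top y$ with $|y|\le1$. This gives the first bound at every node. At a leaf, for symmetric $B$,
$$
|\operatorname{tr}(B\nabla^2\alpha^\tau)|=\tau^{-1}\big|\mathbb E\langle\nabla\alpha(y+\tau Z),BZ\rangle\big|\le\kappa\|B\|.
$$
At a node,
$$
\nabla^2F=\mathsf E\nabla^2F_i\pm\gamma\big(\mathsf E\nabla F_i\nabla F_i^\top-\nabla F\nabla F^\top\big).
$$
Each level thus adds at most $2\gamma\|E\|_H$.

*Property 4.* Every node is $1$-Lipschitz in $\|\cdot\|_H$. Each of the at most $D$ factors of $\pi_\lambda$ therefore changes by a factor of at most $e^{2\gamma\|v\|_H}$. ∎

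### B. Comparing quantiles

Fix $f$, $\kappa$ and $F$, and let $\psi(y)=(1+e^{-\kappa y})^{-1}$. Direct differentiation gives
$$
|\psi''|\le\kappa\psi',\qquad|\psi'''|\le\kappa^2\psi',\qquad\psi'(y+s)\le e^{\kappa|s|}\psi'(y). \tag{4}
$$
Define $G_P(r)=\mathbb E_P\,\psi(r-F(\mathbf w))$. Call two laws *$a$-close* if
$$
G_P(r-a)\le G_{P'}(r)\le G_P(r+a)\quad\text{for all }r.
$$
This relation is symmetric, its parameters add along chains, and it passes to weak limits.

Suppose that a path of laws $(P_t)_{0\le t\le1}$ satisfies
$$
|\partial_tG_{P_t}(r)|\le a\,\partial_rG_{P_t}(r). \tag{5}
$$
Then $G_{P_t}(r+at)$ is nondecreasing in $t$ and $G_{P_t}(r-at)$ is nonincreasing. Hence $P_0$ and $P_1$ are $a$-close. The error is a horizontal shift, so it remains informative far into the tails.

**Lemma 2.** *The laws $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$ are $a$-close with*
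$$
a=\|\mu_1-\mu_0\|_H+2\kappa\|\Sigma_1-\Sigma_0\|_H .
$$

*Proof.* Interpolate the mean and covariance linearly, and put $\Psi=\psi(r-F)$. The Gaussian interpolation formula, which also holds for singular covariances, gives
$$
\partial_tG_{P_t}(r)=\mathbb E_{P_t}\Big[\nabla\Psi^\top(\mu_1-\mu_0)+\tfrac12\operatorname{tr}\big((\Sigma_1-\Sigma_0)\nabla^2\Psi\big)\Big].
$$
Here $\nabla\Psi=-\psi'\nabla F$ and $\nabla^2\Psi=\psi''\nabla F\nabla F^\top-\psi'\nabla^2F$. By (4) and Lemma 1, the integrand is at most $a\,\psi'(r-F)$ in absolute value. This is (5). ∎

**Lemma 3.** *Under Assumption 2, if $\kappa b\le1/9$, then $P$ and $\mathcal N(\mu,\Sigma)$ are $170\kappa^2b\sigma^2$-close.*

*Proof.* By (4), Lemma 1 and Hölder's inequality,
$$
|\partial_v^3\Psi|\le(1+6+21)\,\kappa^2\,\psi'(r-F)\,\langle v\rangle_3. \tag{6}
$$
Let $\xi_l^0=\xi_l$, and let $\xi_l^1$ be the sum of two fresh independent copies of $\xi_l/\sqrt2$. These two vectors have the same first two moments, and $|H_j\xi_l^1|\le\sqrt2\,b_{jl}$. With independent Bernoulli$(t)$ variables $I_l$, put
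$$
W=\mathbf g+\sum_l\xi_l^{I_l},\qquad W_l=W-\xi_l^{I_l}.
$$
If $P_t$ is the law of $W$, then
$$
\partial_tG_{P_t}(r)=\sum_l\mathbb E\big[\Psi(W_l+\xi_l^1)-\Psi(W_l+\xi_l^0)\big].
$$
Expand both terms about $W_l$. The contributions of order at most two cancel by independence.

Every point on the two segments lies within $3b$ of $W$ in $\|\cdot\|_H$. By (4) and Lemma 1, the product $\psi'(r-F)\pi_\lambda$ at such a point is at most $e^{9\kappa b}\le e$ times its value at $W$. Hence (6) yields
$$
\begin{aligned}
|\partial_tG_{P_t}(r)|&\le\frac{28e}{6}(1+2^{3/2})\,\kappa^2b\;\mathbb E\Big[\psi'(r-F(W))\sum_\lambda\pi_\lambda(W)\sum_lb_{\lambda l}^2\Big]\\
&\le49\,\kappa^2b\sigma^2\,\partial_rG_{P_t}(r).
\end{aligned}
$$

The law $P_1$ satisfies Assumption 2 with $2K$ summands, the same $\sigma$, and $b/\sqrt2$ in place of $b$. We may therefore repeat the construction. The shifts sum to at most
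$$
\frac{49\kappa^2b\sigma^2}{1-2^{-1/2}}\le170\kappa^2b\sigma^2 .
$$
By the central limit theorem, the resulting laws converge weakly to $\mathcal N(\mu,\Sigma)$. ∎

The next lemma converts a small error in probability into a small error in robustness.

**Lemma 4.** *Let $Y$ be a $\sigma$-Lipschitz function of a standard Gaussian vector, and let $0<\chi\le1$. Suppose that*
$$
\Pr(X<r)\le\Pr(Y<r+a)+\varepsilon\chi/4\quad\text{for all }r,
$$
*and that the same holds with $X$ and $Y$ exchanged. Then $|q(X)-q(Y)|\le a+\sigma\chi$.*

*Proof.* Gaussian isoperimetry [22] states that the closed $\chi$-neighborhood of a set of standard Gaussian measure at least $\Phi(s)$ has measure at least $\Phi(s+\chi)$.

Put $q=q(Y)$ and $s=\Phi^{-1}(\varepsilon)\le0$. The sets $\{Y\le q\}$ and $\{Y\ge q\}$ have measures at least $\varepsilon$ and $1-\varepsilon$. Therefore
$$
\begin{aligned}
\Pr(Y\le q+\sigma\chi)&\ge\Phi(s+\chi)>\varepsilon(1+\chi/4),\\
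\Pr(Y<q-\sigma\chi)&\le\Phi(s-\chi)\le\varepsilon(1-\chi/4).
\end{aligned}
$$
Here we used that $(\log\Phi)'$ exceeds $0.28$ on $(-\infty,1]$ and $0.79$ on $(-\infty,0]$.

It follows that $\Pr(X<q-\sigma\chi-a)\le\varepsilon$, while $\Pr(X<r)>\varepsilon$ for every $r>q+\sigma\chi+a$. ∎

For a margin $\delta>0$, define
$$
\ell=p+D\log S+\log\frac{64(\sigma+\delta)}{\varepsilon\delta}.
$$
We call $\delta$ *admissible* if
$$
\delta\le\sigma\sqrt\ell\qquad\text{and}\qquad b\le10^{-5}\,\frac{\delta^3}{\sigma^2\ell^2}. \tag{7}
$$
The second condition holds automatically for Gaussian disturbances.

**Theorem 1 (Two moments determine the robustness quantile).** *Let Assumption 2 hold, and let $\delta$ be admissible. If $P'=\mathcal N(\mu',\Sigma')$ satisfies*
$$
\|\mu'-\mu\|_H\le\frac{\delta}{16},\qquad\|\Sigma'-\Sigma\|_H\le\frac{\delta^2}{256\,\ell}, \tag{8}
$$
*then $|q(f;P)-q(f;P')|\le\delta$ for every $f\in\mathcal F$.*

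*Proof.* Set
$$
\kappa=\frac{8\ell}{\delta},\qquad\chi=\frac{\delta}{8(\sigma+\delta)},\qquad\varepsilon'=\frac{\varepsilon\chi}{8},
$$
so that $\ell=p+D\log S+\log(1/\varepsilon')$. Let $Q=\mathcal N(\mu,\Sigma)$.

Condition (7) gives $\kappa b\le1/9$ and $170\kappa^2b\sigma^2\le\delta/8$. By Lemmas 2 and 3, each $R\in\{P,P'\}$ is $\delta/8$-close to $Q$.

Put $s=\kappa^{-1}\log(1/\varepsilon')$. Then
$$
\mathbf 1\{y\ge s\}-\varepsilon'\le\psi(y)\le\mathbf 1\{y>-s\}+\varepsilon'.
$$
Also $|F-f|+s\le\ell/\kappa=\delta/8$. Consequently,
$$
R\{f<r\}\le G_R(r+\tfrac\delta8)+\varepsilon'\le G_Q(r+\tfrac\delta4)+\varepsilon'\le Q\{f<r+\tfrac{3\delta}8\}+2\varepsilon'.
$$
The same holds with $R$ and $Q$ exchanged.

Since $\|H_j\Sigma H_j^\top\|\le\sigma^2$, the function $\zeta\mapsto f(\mu+\Sigma^{1/2}\zeta)$ is $\sigma$-Lipschitz. Lemma 4 gives
$$
|q(f;R)-q(f;Q)|\le3\delta/8+\sigma\chi\le\delta/2 .
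$$
The triangle inequality completes the proof. ∎

**Remark 2** (Sharpness). The factor $D\log S$ in the covariance tolerance is optimal up to a constant. Take a complete $\nu$-ary tree of even depth $D$ whose levels alternate between maxima and minima. Place independent $\mathcal N(0,\Delta)$ variables on the edges leaving maximum nodes, and let each leaf be the sum along its path. Define a second law in the same way with minimum nodes.

The two covariances differ by at most $\Delta$ in each entry. As $\nu\to\infty$, with probability tending to one, every maximum node under the first law has an edge above $\sqrt{\Delta\log\nu}$. The root is then at least $\frac D2\sqrt{\Delta\log\nu}$. Under the second law it is at most the negative of this value. The medians therefore differ by at least $\sqrt{\Delta D\log S}$.

## IV. Distributionally robust program

### A. Data-driven synthesis

Let
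$$
\hat\mu=\frac1M\sum_i\mathbf w^i,\qquad
\hat\Sigma=\frac1M\sum_i(\mathbf w^i-\hat\mu)(\mathbf w^i-\hat\mu)^\top,\qquad
\hat P=\mathcal N(\hat\mu,\hat\Sigma).
$$
We consider the program
$$
\min_{\mathbf u\in\mathbb U}J(\mathbf u)\quad\text{s.t.}\quad\hat P\{\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)\ge r_0+\delta\}\ge1-\varepsilon\quad\forall\boldsymbol\theta\in\mathbb T, \tag{9}
$$
and denote its feasible set by $\hat{\mathbb U}$.

For admissible $\delta$, Theorem 1 makes (9) distributionally robust. Its feasible inputs satisfy (2) for every law that obeys Assumption 2 and whose moments are within the tolerances (8) of $(\hat\mu,\hat\Sigma)$. When $M\ll d$, the law $\hat P$ lives on a low-dimensional affine subspace and can be singular with respect to $P$. The tolerances (8) are nevertheless met.

**Theorem 2 (Data-driven program).** *Let Assumptions 1 and 2 hold, let $\beta\in(0,1)$, and put $n_0=p+\log(m/\beta)$. With probability at least $1-\beta$ over the data, the following holds for every $\varepsilon\in(0,1/2]$ and every admissible $\delta$ with*
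$$
M\ge C\,\frac{\sigma^4\ell^2}{\delta^4}\,n_0. \tag{10}
$$
*We have $\sup_{f\in\mathcal F}|q(f;P)-q(f;\hat P)|\le\delta$, and hence*
$$
\mathbb U(r_0+2\delta)\subseteq\hat{\mathbb U}\subseteq\mathbb U(r_0). \tag{11}
$$
*In particular, the optimal cost of (9) lies between the optimal costs of (2) at the levels $r_0$ and $r_0+2\delta$.*

*Proof.* By (7) and (10), we may assume $M\ge n_0$. For a unit vector $y$, Hoeffding's lemma shows that $X=y^\top H_j(\mathbf w-\mu)$ satisfies $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all $t$.

We use two standard bounds [23, Ch. 2], each failing with probability at most $2e^{-s}$. The average of $M$ copies of $X$ is at most $\sigma\sqrt{2s/M}$ in absolute value. For two such variables, Bernstein's inequality bounds the absolute average of $M$ copies of $XX'-\mathbb EXX'$ by
$$
C\sigma^2\big(\sqrt{s/M}+s/M\big). \tag{12}
$$

The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. Maximizing over this net determines vector norms and operator norms within a factor of two. Take $s=Cn_0$, and apply a union bound over the net and over all pairs of indices. Combine this with the identity
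$$
\hat\Sigma=\frac1M\sum_i(\mathbf w^i-\mu)(\mathbf w^i-\mu)^\top-(\hat\mu-\mu)(\hat\mu-\mu)^\top .
$$
With probability at least $1-\beta$, we obtain
$$
\|\hat\mu-\mu\|_H\le C\sigma\sqrt{n_0/M},\qquad\|\hat\Sigma-\Sigma\|_H\le C\sigma^2\sqrt{n_0/M}. \tag{13}
$$

This event does not involve $f$, $\varepsilon$ or $\delta$. Since $\delta\le\sigma\sqrt\ell$ and $\ell\ge1$, conditions (10) and (13) imply (8). Theorem 1 gives the quantile bound. Applying it to each $\varrho(\mathbf u,\cdot,\boldsymbol\theta)$ gives (11). ∎

A union bound over all predicates and times tightens the constraint by an amount of order $\sigma\sqrt{p+\log(|\varphi|N/\varepsilon)}$. For bounded nesting depth, the next result reduces this to any fixed fraction of its size.

**Corollary 1 (Logarithmic sample size).** *Let Assumption 1 hold, and let $P$ be Gaussian and satisfy Assumption 2 with $b=0$. Let $0<\eta\le1$, and suppose that*
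$$
M\ge C\eta^{-4}\log^2(2/\eta)\,\big(p+\log(m/\beta)\big). \tag{14}
$$
*With probability at least $1-\beta$, the conclusions of Theorem 2 hold for all $\varepsilon\in(0,1/2]$, with*
$$
\delta=\eta\sigma\sqrt{\ell_0},\qquad\ell_0=p+D\log S+\log(1/\varepsilon).
$$

*Proof.* Since $\ell_0\ge1$, we have $\ell_0\le\ell\le\ell_0+\log(128/\eta)\le9\ell_0\log(2/\eta)$. Thus $\delta$ is admissible, and (14) implies (10). ∎

The lower-tail CVaR of the robustness is the average of its quantiles over the risk levels in $(0,\varepsilon)$. By Jensen's inequality, the same data therefore estimate it within $\eta\sigma\sqrt{\ell_0+1}$, uniformly in $\mathbf u$ and $\boldsymbol\theta$.

### B. Feedback and stationary disturbances

Define the *gain* of a matrix as the sum of the Euclidean norms of its columns. Let $\mathcal F_\Gamma$ be defined like $\mathcal F$, but with arbitrary leaf matrices of gain at most $\Gamma$.

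This class contains the robustness under every affine policy $u_k=v_k+\sum_{l<k}K_{kl}w_l$ whose closed-loop output maps have gain at most $\Gamma$. For a fixed Schur stable system, the gains are bounded independently of $N$.

**Proposition 1 (Feedback and stationarity).** *Let $P$ be Gaussian with coordinate variances at most $\sigma_0^2$, and put $\sigma=\Gamma\sigma_0$.*

*(a) The quantile bounds of Theorem 2 and Corollary 1 hold uniformly on $\mathcal F_\Gamma$, with $p+\log(m/\beta)$ replaced by $1+\log(d/\beta)$.*

*(b) Suppose also that $(w_k)$ is centered and stationary, and that each record has length $2N$. Then, for a suitable Gaussian surrogate, they hold with $1+\log(n_x/\beta)$ instead. No mixing assumption is needed.*

*Proof.* Every finite family of matrices of gain at most $\Gamma$ satisfies
$$
\|v\|_H\le\Gamma\|v\|_\infty,\qquad\|E\|_H\le\Gamma^2\max_{i,j}|E_{ij}|.
$$
By Theorem 1, it suffices to estimate the moments entrywise. For (a), apply (13) to the $d$ coordinate functionals.

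For (b), fix coordinates $i,j\le n_x$. For each record, define
$$
U(\omega)=\sum_{k<N}w_{k,i}e^{-\mathrm ik\omega},\qquad V(\omega)=\sum_{k<2N}w_{k,j}e^{-\mathrm ik\omega}.
$$
For $0\le l<N$,
$$
\frac1N\sum_{k<N}w_{k,i}w_{k+l,j}=\frac1{2\pi N}\int_0^{2\pi}\overline UV\,e^{\mathrm il\omega}\,d\omega .
$$
Estimate the covariance at lag $l$ by averaging the left side over the records. Let $R(\omega)$ be the centered average of the $M$ copies of $\overline UV$. The largest error over all lags is at most $(2\pi N)^{-1}\int|R|$.

Integrating the tail bound (12) gives, for $1\le s\le M$,
$$
\|R(\omega)\|_{L^s}\le C\sqrt{s/M}\,\|U(\omega)\|_{L^2}\|V(\omega)\|_{L^2}.
$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$
\frac1{2\pi}\int\|U\|_{L^2}\|V\|_{L^2}\,d\omega\le\sqrt2\,N\sigma_0^2 .
$$
Minkowski's inequality now bounds the $L^s$ norm of the largest error by $C\sigma_0^2\sqrt{s/M}$.

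Take $s=1+\log(n_x^2/\beta)$, and use Markov's inequality and a union bound over $i,j$. Finally, replace the estimated symmetric matrix by a nearest positive semidefinite matrix in the entrywise maximum norm. This at most doubles the error. The centered Gaussian law with this covariance is the surrogate. ∎

## V. Solving the formulated program

The law $\hat P$ is that of
$$
\hat{\mathbf w}(\zeta)=\hat\mu+\frac1{\sqrt M}\sum_{i=1}^M\zeta_i(\mathbf w^i-\hat\mu),\qquad\zeta\sim\mathcal N(0,I_M).
$$
Each probability in (9) is therefore an $M$-dimensional integral, and one quadrature rule serves all inputs and all uncertainties.

**Proposition 2 (Finite scenario form).** *In the setting of Theorem 2, and on the same event, there is an explicit law $\tilde P$ supported on at most*
$$
\Big(5+\frac{5\sigma}{\delta}\big(\sqrt M+\sqrt{2\ell}\big)\Big)^M \tag{15}
$$
*trajectories such that $\sup_{f\in\mathcal F}|q(f;P)-q(f;\tilde P)|\le2\delta$.*

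*In the setting of Corollary 1, with the least $M$ allowed by (14), this number is at most $(e^pm)^{C(\eta,\beta)}$, independently of $\varepsilon$.*

*Proof.* Partition $\mathbb R^M$ into cubes of side $\delta/(\sigma\sqrt M)$. Keep those that meet the ball of radius $\sqrt M+\sqrt{2\ell}$ about the origin. Place the Gaussian mass of each retained cube at its center, and assign the remaining mass to any one center. Let $\tilde P$ be the image of this law under $\hat{\mathbf w}$. The unit ball has volume at most $(2\pi e/M)^{M/2}$, which gives (15).

By (7) and (8), $\|\hat\Sigma\|_H\le2\sigma^2$. Thus $f\circ\hat{\mathbf w}$ is $\sqrt2\sigma$-Lipschitz, and rounding within a cube changes it by at most $\delta/\sqrt2$. Gaussian concentration bounds the mass outside the ball by $e^{-\ell}\le\varepsilon\chi/4$, with $\chi$ as in the proof of Theorem 1. Lemma 4 yields
$$
|q(f;\tilde P)-q(f;\hat P)|\le\delta/\sqrt2+\sqrt2\,\delta/8<\delta .
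$$
Theorem 2 now gives the first claim.

For the second claim, $m\le S$ implies $M\le C(\eta,\beta)\ell_0$. Together with $\ell\le9\ell_0\log(2/\eta)$, this bounds the base in (15) in terms of $\eta$ and $\beta$. ∎

For fixed $p$, $\eta$ and $\beta$, the robustness quantile of a given pair $(\mathbf u,\boldsymbol\theta)$ can thus be approximated by sorting polynomially many robustness values, however small $\varepsilon$ is. The exponent is large, and the searches over $\mathbf u$ and $\boldsymbol\theta$ remain.

## VI. Case studies

### A. Reaching a target among many agents

Consider planar agents, a target $x_\star$, and the specification
$$
\varphi=\Diamond_{[0,N]}\big(|x-x_\star|\le R_1\big)\wedge\bigwedge_{i=1}^n\Box_{[0,N]}\big(|x-y^i|\ge R_2\big).
$$
Here $p=D=2$ and $S=m=(n+1)(N+1)$.

For Gaussian disturbances and fixed $\delta/\sigma$, $\varepsilon$ and $\beta$, Theorem 2 needs $O(\log^3m)$ trajectories. This count is the same for all tubes and all correlation structures. By comparison, bringing the Wasserstein radius prescribed in [1] below a small fixed value takes a number of trajectories exponential in $N$.

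### B. Instances that require more data

Let $V(\mathbf u)$ be the largest level $r_0$ at which $\mathbf u$ satisfies the chance constraint. A *method* is any map, possibly randomized, from the data to an input $\hat{\mathbf u}$. Its *loss* is $\sup_{\mathbf u}V(\mathbf u)-V(\hat{\mathbf u})$. For (2), on the event of Theorem 2, maximizing the surrogate version of $V$ gives loss at most $2\delta$.

**Theorem 3 (Lower bounds).** *For arbitrarily large $m$ there are instances with $N=1$, affine predicates, $D\le2$ and $S\le3m$ that have the following property. For every method, some law in the stated class causes the stated loss with probability at least $3/4$.*

*(a) Consider constraint (2), Gaussian laws with $\sigma=1$, and any $\varepsilon,\eta\in(0,1/2]$. If $M\le c\eta^{-2}\log m$, the loss is at least $c\eta\sqrt{\log(m/\varepsilon)}$.*

*(b) Consider constraint (2), laws that are $1$-Lipschitz images of a standard Gaussian, and any $\varepsilon\in(0,1/2]$. If $M\le c(m/\varepsilon)^{1/24}$, the loss is at least $c\sqrt{\log(m/\varepsilon)}$.*

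*(c) Consider constraint (3), Gaussian laws with $\sigma=2$, and $\varepsilon=1/4$. If $M\le c\sqrt m$, the loss is at least $c\sqrt{\log m}$.*

Part (a) matches Corollary 1 in its dependence on $m$ and $\varepsilon$. The laws in (b) satisfy the light-tail and CoM assumptions of [1]. Part (c) uses input and uncertainty sets with long descriptions, which Theorem 2 also allows.

*Proof.* Let $\nu$ be a large integer.

*The instance for (a) and (b).* Take $x_1=(w,u)$, with $w\in\mathbb R^{\nu\times\nu}$ and $u\in\{-B,B\}^{\nu\times\nu}$. Use the formula with robustness
$$
\varrho=\min\Big\{\min_{i,j}\max(-u_{ij},w_{ij}),\ \min_i\max_ju_{ij}\Big\}.
$$
Thus $m=2\nu^2$ and $S=3\nu^2$. Call an entry *active* if $u_{ij}=B$. If some row has no active entry, then $\varrho=-B$. Otherwise $\varrho$ is the minimum of the active $w_{ij}$, clipped to $[-B,B]$. Extra active entries cannot help, so we may assume that the method selects one entry in each row.

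Define $z$ by $\Phi(z)^\nu=1-\varepsilon$, and put $B=2z$ and $L=\log(\nu/\varepsilon)$. For large $\nu$, the Gaussian tail estimate gives
$$
\Phi(r)^{\nu/2}\ge1-\varepsilon\ \Longrightarrow\ 1-\Phi(r)\le4\varepsilon/\nu\ \Longrightarrow\ r\ge\sqrt L. \tag{16}
$$
In particular, $z\ge\sqrt L$. Also $\log(m/\varepsilon)\le3L$.

Choose one hidden entry in each row, uniformly and independently. All entries of $w$ are independent, and those not hidden are standard normal. We show below that each hidden entry is found with probability at most $1/8$. By Markov's inequality, at least half of the rows are then wrong with probability at least $3/4$. The same holds for some fixed choice of the hidden entries.

*Part (a).* Give the hidden entries the law $\mathcal N(0,s^2)$, where $s=1-\eta$. Its Kullback–Leibler divergence from $\mathcal N(0,1)$ is at most $2\eta^2$. By Fano's inequality, a hidden entry is found with probability at most
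$$
\frac{2M\eta^2+\log2}{\log\nu}\le\frac18 .
$$
Selecting the hidden entries gives $V=-sz$. If at least half of the rows are wrong, then for $0\le r<B$, log-concavity of $\Phi$ gives
$$
P\{\varrho\ge-r\}\le\big(\Phi(r)\Phi(r/s)\big)^{\nu/2}\le\Phi\Big(\frac{r(1+s)}{2s}\Big)^\nu .
$$
Hence $V(\hat{\mathbf u})\le-2sz/(1+s)$. The loss is at least $sz(1-s)/(1+s)\ge\eta\sqrt L/3$.

*Part (b).* Give the hidden entries the law of $\max(Z,-\sqrt L/2)$, with $Z$ standard normal. The data of one row are within total variation distance $Me^{-L/8}$ of standard normal data. If $M\le e^{L/8}/16$, a hidden entry is found with probability at most $1/\nu+1/16\le1/8$.

Selecting the hidden entries gives $V\ge-\sqrt L/2$. If at least half of the rows are wrong, (16) gives $V(\hat{\mathbf u})\le-\sqrt L$.

*Part (c).* Let $\mathcal A$ be the set of $\nu^2\times\nu$ matrices whose rows have norm at most $2$. The possible laws are those of $w=Ag$, with $A\in\mathcal A$ and $g\sim\mathcal N(0,I_\nu)$.

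Choose finitely many $A_i\in\mathcal A$ so that every $A\in\mathcal A$ is within $1/(2\sqrt\nu)$ of some $A_i$ in each row. Put $a=\frac12\sqrt{\log\nu}-1$, and define
$$
\begin{aligned}
\mathcal E_i&=\{A_ig:|g|\le2\sqrt\nu\},\\
\mathcal B_i&=\{v\in[-\nu,\nu]^{\nu^2}:\operatorname{dist}_\infty(v,\mathcal E_i)\ge a\}.
\end{aligned}
$$
Take the scalar inputs $u=ia$ and the compact set $\mathbb T=\bigcup_i\mathcal B_i\times\{ia\}$. Let $x_1=(w,u)$ and $y_1=\theta$. The specification is collision avoidance, with $\varrho=\|x_1-y_1\|_\infty$. Thus $m=\nu^2+1$ and $S=2m$.

For $u=ia$, the value $\min_\theta\varrho$ is zero when $w\in\mathcal B_i$. It is always at least $a-\operatorname{dist}_\infty(w,\mathcal E_i)$. Since $\Pr(|g|\le2\sqrt\nu)\ge3/4$, the index approximating $A$ has $V\ge a-1$.

Now draw $A$ with independent $\mathcal N(0,1/\nu)$ entries, so that $\Pr(A\in\mathcal A)=1-o(1)$. Let $M\le\nu/2$, and reveal to the method both the samples $Ag^1,\dots,Ag^M$ and the vectors $g^1,\dots,g^M$. Denote its chosen index by $\hat\imath$.

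For a fresh $w=Ag$, let $g_\perp$ be the component of $g$ orthogonal to $g^1,\dots,g^M$. Conditionally on the revealed data, on $\hat\imath$ and on $g$, the vector $w$ is Gaussian with covariance $|g_\perp|^2I/\nu$. Moreover, $|g_\perp|^2\ge\nu/4$ with probability $1-o(1)$.

Each $\mathcal E_i$ is covered by $(1+8\sqrt\nu)^\nu$ balls of radius one in $\|\cdot\|_\infty$. Since $2(a+1)=\sqrt{\log\nu}$,
$$
\Pr\{\operatorname{dist}_\infty(w,\mathcal E_{\hat\imath})<a\}\le o(1)+(1+8\sqrt\nu)^\nu\,\Pr\big(|Z|\le\sqrt{\log\nu}\big)^{\nu^2}.
$$
For large $\nu$ we have $\Pr(|Z|>\sqrt{\log\nu})\ge\nu^{-2/3}$, so the right side is $o(1)$. Also $\Pr(\|w\|_\infty>\nu)=o(1)$. Hence $w\in\mathcal B_{\hat\imath}$ with probability $1-o(1)$.

By Markov's inequality and averaging, there is a fixed $A\in\mathcal A$ for which $P(\mathcal B_{\hat\imath})\ge1/2$ with probability at least $3/4$. On that event $V(\hat{\mathbf u})=0$, and the loss is at least $a-1$. ∎

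## VII. Conclusions

For linear dynamics, bounded-depth STL formulas with low-dimensional Lipschitz predicates, and unknown correlated Gaussian disturbances, polylogarithmically many trajectories determine the CCP up to any fixed multiple of the output noise level. When the margin is a small fixed fraction of the union-bound tightening, the sample complexity is logarithmic and independent of the risk level. The reason is that entrywise estimates of two moments control all robustness quantiles at once. Concentration of measure alone does not give this conclusion, and it fails when the quantifier over the other agents is placed inside the probability.

Several questions remain open. The dependence on the relative margin lies between $\eta^{-2}$ and $\eta^{-4}\log^2(2/\eta)$. We do not know whether the dependence on nesting depth can be removed for formulas of polynomial size. Our constants are also too large for direct numerical use, and sharper ones would be needed to obtain practical certificates.

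## References

[1] A. B. Kordabad, E. E. Vlahakis, L. Lindemann, S. Gros, D. V. Dimarogonas, and S. Soudjani, "Data-driven distributionally robust control for interacting agents under logical constraints," arXiv:2503.09816, 2025.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004.

[3] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," in *FORMATS*, 2010.

[4] S. Soudjani and R. Majumdar, "Concentration of measure for chance-constrained optimization," *IFAC-PapersOnLine*, vol. 51, no. 16, 2018.

[5] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, 2018.

[6] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Related Fields*, vol. 162, 2015.

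[7] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," arXiv:2009.04382, 2020.

[8] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, vol. 51, no. 5, 2006.

[9] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, no. 2, 2008.

[10] T. Wu and Y. Lyu, "Scenario MPC with STL specifications and Pareto-based feasibility repair," arXiv:2609.23263, 2026.

[11] X. Yu, Y. Zhao, X. Yin, and L. Lindemann, "Signal temporal logic control synthesis among uncontrollable dynamic agents with conformal prediction," arXiv:2312.04242.

[12] L. J. Hong, Z. Huang, and H. Lam, "Learning-based robust optimization: Procedures and statistical guarantees," *Management Sci.*, vol. 67, no. 6, 2021.

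[13] L. Ma, Z. Liu, G. Chou, and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

[14] G. Scher et al., "Ensuring reliable robot task performance through probabilistic rare-event verification and synthesis," arXiv:2304.14886, 2023.

[15] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005.

[16] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, vol. 41, no. 6, 2013.

[17] G. Peccati and N. Turchi, "The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices," *Stochastic Process. Appl.*, vol. 158, 2023.

[18] A. K. Kuchibhotla, S. Mukherjee, and D. Banerjee, "High-dimensional CLT: Improvements, non-uniform extensions and large deviations," *Bernoulli*, vol. 27, no. 1, 2021.

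[19] H. Deng and C.-H. Zhang, "Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors," *Ann. Statist.*, vol. 48, no. 6, 2020.

[20] E. Chattopadhyay, A. De, and R. A. Servedio, "Simple and efficient pseudorandom generators from Gaussian processes," in *Computational Complexity Conference*, 2019.

[21] Y. V. Pant, H. Abbas, and R. Mangharam, "Smooth operator: Control using the smooth robustness of temporal logic," in *IEEE Conference on Control Technology and Applications*, 2017.

[22] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
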